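# Bounded variation of the contact force and convergence rates of quadratic finite elements for the contact between two anisotropic membranes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two planar membranes in unilateral contact whose tensions are constant, symmetric positive definite, non-proportional matrices. In this case the system does not reduce to a scalar obstacle problem. For loads in $W^{2,\infty}$, we prove that the Hessians of the displacements and the contact force are locally bounded and have locally bounded variation. The displacements thus belong to $H^s_{\rm loc}$ for all $s<5/2$, which is sharp. The gap has a unique quadratic blow-up at each free boundary point. The free boundary has finite length near the points where this blow-up is nonzero, and it is a $C^{1,\beta}$ curve near half-plane points. The proofs combine a monotonicity formula for areas in the hyperbolic plane with a Riesz measure that controls the degenerate part of the free boundary. We apply the results to quadratic finite elements with nodal constraints on a convex polygon, with the membranes held apart on the boundary. The energy error is $O(h^{3/2})$ on shape-regular meshes if all corners are smaller than $2\pi/3$ in both tension metrics. On any convex polygon, there exist bisection meshes on which it is bounded by a constant over the number of elements.

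**Keywords:** variational inequality, two membranes problem, anisotropic tension, bounded variation, free boundary, monotonicity formula, quadratic finite elements

## 1 Introduction

Let $A_1,A_2$ be constant symmetric positive definite $2\times2$ matrices and let $L_\alpha:=\nabla\cdot(A_\alpha\nabla)$. Two membranes with these tensions and with loads $f_1,f_2$ are in equilibrium when their displacements $u_1,u_2$ and the contact force $\lambda$ satisfy

$$
\begin{cases}-L_1u_1-\lambda=f_1,\\ -L_2u_2+\lambda=f_2,\\ w:=u_1-u_2\ge0,\quad\lambda\ge0,\quad\lambda w=0.\end{cases}\tag{1}
$$

For scalar tensions, linear finite elements for (1) were analyzed by Ben Belgacem *et al.* [3]. Dabaghi, Martin, and Vohralík [13] introduced elements of any degree with constraints at the Lagrange nodes. They derived a posteriori estimates, but did not address convergence for degree two and higher. The gain that such elements can bring depends on how much regularity the solution has beyond $H^2$.

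When $A_1$ and $A_2$ are proportional, the gap $w$ solves the classical obstacle problem. Its Hessian is then bounded by Frehse [15] and has bounded variation by Brezis and Kinderlehrer [6], and the free boundary is described by Caffarelli [9] and Weiss [22]. Regularity of this kind underlies the order $3/2-\varepsilon$ of quadratic elements in Brezzi, Hager, and Raviart [7]. For membranes governed by a common operator, see also Vergara Caffarelli [21], Silvestre [20], and Savin and Yu [19].

For non-proportional tensions, the gap satisfies the fourth-order equation $L_1L_2w=L_1f_2-L_2f_1$ outside the contact set, and the comparison arguments of these works do not apply. Caffarelli, De Silva, and Savin [10] proved Hölder continuity for general pairs of operators, and finer results when the orders differ. They singled out the optimal regularity for the planar pair $\Delta$, $\partial_{xx}+2\partial_{yy}$ as a difficult problem. Caffarelli, Duque, and Vivas [11] treat a nonvariational problem for compatible fully nonlinear operators. Energy arguments give $H^2$ regularity; see Bullion-Gauthier and Xiao [8] for a related anisotropic problem.

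Our goal is to obtain the Brezis–Kinderlehrer regularity for (1) in the plane, with no restriction on the size of the anisotropy. For non-proportional tensions, we prove in Theorem 7.1 that

$$
\|D^2\boldsymbol u\|_{L^\infty(B_{1/2})}+|D^3\boldsymbol u|(B_{1/2})\le C\big(\|\boldsymbol u\|_{L^2(B_1)}+\|\boldsymbol f\|_{W^{2,\infty}(B_1)}\big),\tag{2}
$$

where $|D^3\boldsymbol u|$ is the total variation measure of the Hessian. The first term concerns the question in [10]. The second is the main object of this work and yields the finite element rates of Theorem 8.1. Since the Hessian jumps across the free boundary, it requires a weighted bound on the length of that boundary, including the places where the contact force degenerates.

Two tools are used. Where the displacements are saddle shaped, certain difference quotients of their gradients take values in the hyperbolic plane. The areas they enclose satisfy a monotonicity formula and an epiperimetric inequality, which play the roles of those in [22]. The identity behind them is a hyperbolic form of Holditch's theorem [17] on a moving segment. At the remaining scales, we bound the solution by the Riesz measures of two subharmonic functions. As in Andersson, Lindgren, and Shahgholian [1], we follow a harmonic polynomial from scale to scale.

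Section 2 collects basic estimates and Section 3 studies entire solutions. The monotonicity formula is derived in Section 4, and Section 5 determines the scales where it applies. Section 6 treats the free boundary and Section 7 proves (2). Finite elements are addressed in Section 8, and Section 9 concludes.

## 2 Model problem and basic estimates

Throughout, **$A_1$ and $A_2$ are not proportional**. Unless stated otherwise, the constants $C,c>0$ depend only on these matrices. After a linear change of variables,

$$
L_\alpha=a_\alpha\partial_{xx}+b_\alpha\partial_{yy},\qquad k_\alpha:=\sqrt{a_\alpha/b_\alpha},\qquad\sigma_\alpha:=\sqrt{a_\alpha b_\alpha},\qquad k_1<k_2 .
$$

We use the same notation with index $0$ for $L_0:=L_1+L_2$, and we set $f_0:=f_1+f_2$. By the Cauchy–Schwarz inequality,

$$
\omega:=2\pi(\sigma_0-\sigma_1-\sigma_2)>0 .
$$

We write $\zeta=(x,y)$ and $\mathcal A_r:=\{r/2\le|\zeta|\le r\}$. Subtracting a scalar function from a pair means subtracting it from both components.

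### 2.1 Local solutions

Let $a(\boldsymbol u,\boldsymbol v):=\sum_{\alpha=1}^2(A_\alpha\nabla u_\alpha,\nabla v_\alpha)$. A pair $\boldsymbol u=(u_1,u_2)$ of $H^1_{\rm loc}$ functions is a *solution* in an open set if $u_1\ge u_2$ and

$$
a(\boldsymbol u,\boldsymbol v-\boldsymbol u)\ge(\boldsymbol f,\boldsymbol v-\boldsymbol u)\tag{3}
$$

whenever $v_1\ge v_2$ and $\boldsymbol v-\boldsymbol u\in H^1$ has compact support. We set $\mathcal C:=\{w=0\}$ and $\mathcal U:=\{w>0\}$. The free boundary $\Gamma$ is their common boundary in the open set.

**Lemma 2.1.** *There is $p_0>2$ such that every solution in $B_2$ with bounded loads satisfies*

$$
\|\boldsymbol u\|_{W^{2,p_0}(B_1)}\le C\big(\|\boldsymbol u\|_{L^2(B_2)}+\|\boldsymbol f\|_{L^\infty(B_2)}\big).
$$

*Moreover, (1) holds a.e., $\nabla u_1=\nabla u_2$ on $\mathcal C$, and*

$$
-L_\alpha u_\alpha=f_\alpha\ \text{ in }\mathcal U,\qquad D^2u_1=D^2u_2\ \text{ and }\ -L_0u_\alpha=f_0\ \text{ a.e. on }\mathcal C.\tag{4}
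$$

*Proof.* Let $0\le\chi\le1$ be a cutoff function and $\delta_t$ a difference quotient. The pairs $(1-\chi^2)\boldsymbol u$ and $\boldsymbol u+\frac{t^2}2\delta_{-t}(\chi^2\delta_t\boldsymbol u)$ are admissible in (3), the second being a pointwise convex combination of translates of $\boldsymbol u$. They give the local $H^1$ and $H^2$ estimates in the usual way. Then (1) follows, and (4) holds because $D^2w=0$ a.e. on $\mathcal C$.

We continue with the Cordes–Campanato argument [12]. By (4), $A:D^2u_\alpha$ is bounded for a measurable matrix $A$ with values in $\{A_\alpha,A_1+A_2\}$. The matrix $G:=I-(\operatorname{tr}A/|A|^2)A$ has squared Frobenius norm $1-2\det A/|A|^2\le1-c$. For $v=\chi u_\alpha$, the function $\Delta v-G:D^2v$ is controlled in every $L^p$, $p<\infty$. The norm of $D^2\Delta^{-1}$ on $L^p$ tends to $1$ as $p\to2$. A Neumann series, convergent in both $L^2$ and $L^{p_0}$, gives the estimate. Finally, $w\ge0$ is $C^1$, so $\nabla w=0$ on $\mathcal C$. □

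Consequently, a locally bounded sequence of solutions whose loads tend to zero locally uniformly has a subsequence converging to a solution with zero loads. The convergence is in $C^1_{\rm loc}$ and weakly in $W^{2,p_0}_{\rm loc}$. We pass to such subsequences without further comment.

### 2.2 Normalization at a contact point

By scaling and covering, it suffices to study solutions in $B_4$ with

$$
\|\boldsymbol u\|_{L^2(B_4)}+\|\boldsymbol f\|_{W^{2,\infty}(B_4)}\le1.\tag{5}
$$

We assume (5) in the rest of this section and in Sections 4–7, except in the statements of Theorems 6.1 and 7.1. Let $\mathcal C_1:=\mathcal C\cap\overline B_1$ and $\Gamma_1:=\Gamma\cap\overline B_1$.

Since $a_1b_2\ne a_2b_1$, the map $P\mapsto(L_1P,L_2P)$ sends the polynomials of degree at most three onto the pairs of affine functions. Its kernel is spanned by $1,x,y,xy$. Hence, for $z\in\mathcal C_1$, there is a unique such polynomial $P_z$ without $xy$ term for which

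$$
\boldsymbol u^z:=\boldsymbol u(z+\cdot)-P_z
$$

and its loads $\boldsymbol f^z$ vanish at the origin together with their gradients. The coefficients of $P_z$ are bounded and continuous in $z$, and $|D^2\boldsymbol f^z|\le C$.

For $0<r\le1$, define

$$
N(z,r):=\min_{\kappa\in\mathbb R}\ \max_{\alpha=1,2}\ r^{-2}\|u^z_\alpha-\kappa xy\|_{L^\infty(B_r)} .
$$

Let $\kappa(z,r)$ be a minimizer, and set

$$
\boldsymbol u^{z,r}(\zeta):=r^{-2}\boldsymbol u^z(r\zeta)-\kappa(z,r)xy .
$$

This is a solution with loads $\boldsymbol f^z(r\,\cdot)$, which are $O(r^2)$ in $W^{2,\infty}$ on bounded sets. We omit $z$ when it is fixed. The function $N$ is continuous, and

$$
N(r)\le(s/r)^2N(s)\ \ (r\le s),\qquad|\kappa(r)-\kappa(s)|\le CN(s)\ \ (s/2\le r\le s).\tag{6}
$$

Lemma 2.1 gives

$$
\|\boldsymbol u^{z,r}\|_{W^{2,p_0}(B_1)}\le C\big(N(z,2r)+r^2\big),\qquad r\le\tfrac12.\tag{7}
$$

The base point can be changed as follows:

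$$
N(z,r)\le C\big(N(z',4r)+r^2\big)\qquad\text{if }z,z'\in\mathcal C_1,\ |z-z'|\le r\le\tfrac14.\tag{8}
$$

Indeed, up to a multiple of $xy$, we obtain $\boldsymbol u^z$ by normalizing $\boldsymbol u^{z'}-\kappa(z',2r)xy$ at the point $z-z'$. By (7) and the bounds on $\boldsymbol f^{z'}$, the polynomial subtracted in this step is at most $Cr^2(N(z',4r)+r^2)$ on $B_r$.

We measure the failure of two-homogeneity by

$$
H_z(\zeta):=|\zeta|^{-3}\sum_{\alpha=1}^2\big|\nabla(\zeta\cdot\nabla u^z_\alpha-2u^z_\alpha)\big| .
$$

Integration along rays yields

$$
\sum_{\alpha=1}^2\big\|r^{-1}\nabla u^z_\alpha(r\,\cdot)-s^{-1}\nabla u^z_\alpha(s\,\cdot)\big\|_{L^1(\partial B_1)}\le\int_{s<|\zeta|<r}H_z.\tag{9}
$$

### 2.3 A Riesz measure

We apply to each membrane the operator of the other one and define

$$
n_1:=\max\{-L_2u_1-f_2,0\},\qquad n_2:=\max\{L_1u_2+f_1,0\}.
$$

These functions are unchanged when a polynomial is subtracted from $\boldsymbol u$ and the loads are modified accordingly.

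**Lemma 2.2.** *For any solution with $W^{2,\infty}$ loads, $L_\alpha n_\alpha\ge-F$ in distributions for $\alpha=1,2$, where $F:=\|L_1f_2-L_2f_1\|_{L^\infty}$. Under (5), the restriction $m$ of $|L_1n_1|+|L_2n_2|$ to $B_2$ satisfies*

$$
\int\log\Big(2+\frac1{|z-z'|}\Big)\,dm(z')\le C\qquad\forall z\in\overline B_1.\tag{10}
$$

*Proof.* Let $M_\varepsilon$ be the average over the mean value ellipse of $L_2$ of radius $\varepsilon$. There are $c_\varepsilon>0$ and a nonnegative, compactly supported approximate identity $K_\varepsilon$ such that $c_\varepsilon(M_\varepsilon v-v)=K_\varepsilon*L_2v$. Thus

$$
\varphi_\varepsilon:=K_\varepsilon*(L_2u_1+f_2)=c_\varepsilon(M_\varepsilon u_1-u_1)+K_\varepsilon*f_2
$$

belongs to $H^2_{\rm loc}$. At a point of $\mathcal C$, the inequality $u_1\ge u_2$ gives

$$
\varphi_\varepsilon\ge c_\varepsilon(M_\varepsilon u_2-u_2)+K_\varepsilon*f_2=K_\varepsilon*\lambda\ge0 .
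$$

In $\mathcal U$, where $\lambda=0$,

$$
L_1\varphi_\varepsilon=-c_\varepsilon M_\varepsilon\lambda+K_\varepsilon*(L_1f_2-L_2f_1)\le F .
$$

Kato's inequality gives $L_1\max\{-\varphi_\varepsilon,0\}\ge-F$, and we let $\varepsilon\to0$. The claim for $n_2$ follows by considering $(-u_2,-u_1)$ with the operators exchanged.

The function $n_\alpha+F|\zeta|^2/(2\operatorname{tr}A_\alpha)$ is nonnegative, $L_\alpha$-subharmonic, and bounded in $L^1(B_3)$. Its Riesz measure $\mu$ therefore has bounded mass in $B_2$. Since the function is nonnegative at $z$, Jensen's formula gives $\int_0^1\mu(B_t(z))\,dt/t\le C$. This proves (10). □

## 3 Entire solutions

An *entire solution* is a solution in $\mathbb R^2$ with zero loads, $\boldsymbol u(0)=0$, and $\nabla\boldsymbol u(0)=0$. For these, $N(r)=N(0,r)$ is defined for all $r>0$. We call the solution *trivial* if $u_1=u_2=\kappa xy$. We call it a *saddle* if both components are convex in $x$ and concave in $y$.

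**Lemma 3.1.** *An entire solution for which $n_1$ and $n_2$ are constant is a saddle. This applies in particular if $|\boldsymbol u|\le M(1+|\zeta|^2)$ for some $M$.*

*Proof.* Suppose $n_1>0$. Since $L_2u_1=\lambda\ge0$ a.e. on $\mathcal C$, the contact set is null. Hence $\lambda=0$ and $\boldsymbol u$ is smooth. As $w$ has a minimum at $0$, we get $L_2u_1(0)\ge L_2u_2(0)=0$, a contradiction. Thus $n_1=0$, and likewise $n_2=0$.

Therefore $L_1u_\alpha\le0\le L_2u_\alpha$ for both $\alpha$. Since $k_1<k_2$, this gives $\partial_{xx}u_\alpha\ge0\ge\partial_{yy}u_\alpha$.

Under the growth condition, Lemma 2.1 bounds the averages of $n_\alpha$ on large balls. These subharmonic functions are then bounded in the plane, hence constant. □

Define

$$
\varrho_\alpha:=x\,\partial_xu_\alpha-y\,\partial_yu_\alpha .
$$

This function does not change when a multiple of $xy$ is added to $u_\alpha$. The next proof uses the link between monotone and quasiconformal maps, *cf.* Kovalev [18].

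**Lemma 3.2.** *There is $C_1$ such that every saddle satisfies, for all $r>0$,*

$$
N(2r)\le C_1N(r),\qquad\varrho_1,\varrho_2\ge r^2N(r)/C_1\ \text{ on }\mathcal A_r .
$$

*In particular, $N(r)>0$ for all $r$ if the saddle is nontrivial.*

*Proof.* We may take $r=1$. Fix $R\ge2$ such that each $L_\alpha$ has a mean value ellipse centered at $0$ that lies between $B_1$ and $B_R$.

For $\kappa\in\mathbb R$, the map $\Phi:=(\partial_xu_\alpha-\kappa y,\,-\partial_yu_\alpha+\kappa x)$ is monotone. By (4), $-\partial_{yy}u_\alpha=k^2\partial_{xx}u_\alpha$ a.e. with $k\in\{k_0,k_\alpha\}$. Hence

$$
\det D\Phi=k^2(\partial_{xx}u_\alpha)^2+(\partial_{xy}u_\alpha-\kappa)^2\ge c|D\Phi|^2,
$$

so $\Phi$ is quasiregular. A nonconstant quasiregular map has discrete fibers, and an injective one defined on the whole plane is quasisymmetric, with constants depending only on the distortion [2, Chapters 3 and 5]. The fibers of a continuous monotone map are convex. So $\Phi$ is zero or injective, and in both cases

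$$
\max_{\overline B_R}|\Phi|\le C\min_{\mathcal A_1}|\Phi| .
$$

Note that $\zeta\cdot\Phi=\varrho_\alpha\ge0$. Let $\mu_\alpha:=\min_{\mathcal A_1}\varrho_\alpha$, and choose $\kappa=\kappa_\alpha$ so that $\Phi(\zeta)$ is parallel to $\zeta$ at a minimum point. Then

$$
|u_\alpha-\kappa_\alpha xy|\le C\mu_\alpha\quad\text{in }B_R.
$$

Conversely, integrating $\varrho_\alpha$ by parts against a bump function in $\mathcal A_1$ gives

$$
\mu_\alpha\le C\|u_\alpha-\kappa xy\|_{L^1(B_1)}\qquad\forall\kappa\in\mathbb R.
$$

The function $u_1-\kappa_2xy$ is $L_1$-superharmonic and vanishes at $0$. It is at least $u_2-\kappa_2xy\ge-C\mu_2$ in $B_R$. By the mean value inequality, its $L^1(B_1)$ norm is at most $C\mu_2$. Thus $\mu_1+|\kappa_1-\kappa_2|\le C\mu_2$, and symmetrically $\mu_2\le C\mu_1$. We conclude that

$$
\tfrac14N(1)\le N(2)\le C\min\{\mu_1,\mu_2\}\le C'N(1).\qquad\square
$$

**Lemma 3.3.** *A nontrivial two-homogeneous entire solution has one of the following forms, where $P$ is a quadratic form with $L_0P=0$ and $\lambda_0:=L_2P>0$:*

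1. *$u_1=u_2=P$;*
2. *for a unit vector $\nu$,*

$$
u_1=P+\frac{\lambda_0\,(\nu\cdot\zeta)_+^2}{2A_1\nu\cdot\nu},\qquad u_2=P-\frac{\lambda_0\,(\nu\cdot\zeta)_+^2}{2A_2\nu\cdot\nu};\tag{11}
$$

3. *each $u_\alpha$ is an $L_\alpha$-harmonic quadratic form, and $w\not\equiv0$.*

*Proof.* If $\mathcal C$ is null, then $\lambda=0$ and we are in case 3. Otherwise, each component of $\mathcal U$ is a sector bounded by rays of $\mathcal C$. In such a sector, the two-homogeneous $L_\alpha$-harmonic functions $u_\alpha$ are quadratic forms. Since $w$ and $\nabla w$ vanish on a bounding ray, $w$ is a multiple of $(\nu\cdot\zeta)^2$, and the sector is a half-plane.

Hence $\mathcal C$ is the plane or a half-plane. By (4), $\boldsymbol u=(P,P)$ on it, with $L_0P=0$ and $\lambda=L_2P$. The $C^1$ matching gives (11) in the half-plane case. If $L_2P=0$, the solution is trivial. □

We also need the stability of full contact.

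**Lemma 3.4.** *Let $P$ be a quadratic polynomial with $L_0P=0<L_2P$. Let $\boldsymbol u^i$ be solutions in $B_1$ that converge to $(P,P)$ in $L^2$, with loads tending to zero in $W^{1,\infty}$. Then $u^i_1=u^i_2$ in $B_{1/2}$ for large $i$.*

*Proof.* We first show that there are $\theta,\varepsilon_0\in(0,1/2)$ with the following property. Let $\Pi$ be a quadratic polynomial with $L_0\Pi=0$ and $L_2\Pi\ge1$, and suppose

$$
\|\boldsymbol u-\Pi\|_{L^2(B_1)}\le\varepsilon\le\varepsilon_0,\qquad\|\boldsymbol f\|_{L^\infty(B_1)}\le\varepsilon_0\varepsilon.
$$

Then some $L_0$-harmonic quadratic polynomial $\Pi'$, within $C\varepsilon$ of $\Pi$, satisfies $\theta^{-3}\|\boldsymbol u-\Pi'\|_{L^2(B_\theta)}\le\theta^{1/2}\varepsilon$.

Set $\boldsymbol v:=(\boldsymbol u-\Pi)/\varepsilon$. For a cutoff $\chi$, system (1) gives

$$
a(\boldsymbol v,\chi^2\boldsymbol v)+\frac{L_2\Pi}{\varepsilon}\int\chi^2(v_1-v_2)=\frac1\varepsilon(\boldsymbol f,\chi^2\boldsymbol v).
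$$

Since $v_1\ge v_2$, the pair $\boldsymbol v$ is bounded in $H^1(B_{3/4})$, and $\|v_1-v_2\|_{L^1(B_{3/4})}\le C\varepsilon$. Moreover, $|L_1v_1+L_2v_2|\le2\varepsilon_0$. As $\varepsilon_0\to0$, every $L^2(B_{3/4})$ limit is therefore a pair $(v,v)$ with $L_0v=0$. Its second-order Taylor remainder has $L^2(B_\theta)$ norm at most $C\theta^4$. Choosing first $\theta$ and then $\varepsilon_0$ proves the property.

Multiplying by a constant, we may assume $L_2P=2$. Fix $z\in B_{1/2}$ and subtract from $\boldsymbol u^i$ a small quadratic polynomial so that the loads vanish at $z$. For large $i$, independently of $z$, the property can be iterated on the balls $B_{\theta^j/2}(z)$ with $\varepsilon_j=\theta^{j/2}\varepsilon$ and a small fixed $\varepsilon$. Indeed, the loads on these balls are $o(1)\theta^j$, and $L_2\Pi$ changes by at most $C\varepsilon$ in total. The averages of the gap on these balls tend to zero, so $z$ is a contact point. □

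## 4 A monotonicity formula

Fix $z\in\mathcal C_1$. In this section, $\boldsymbol u$ stands for $\boldsymbol u^z$.

**Definition 4.1.** *A scale $r\in(0,1/2]$ is* controlled *if*

$$
N(r)\ge r^{3/2},\qquad N(2r)\le2C_1N(r),\qquad\varrho_1,\varrho_2\ge\frac{r^2N(r)}{2C_1}\ \text{ on }\mathcal A_r.\tag{12}
$$

*It is* good *if all scales in $(0,r]$ are controlled.*

We assume throughout this section that all scales in an interval $[r_1,r_0]$ are controlled.

### 4.1 Maps into the hyperbolic plane

Let $\mathbb H$ be the upper half-plane with its hyperbolic distance $d$. A real matrix $X=\begin{pmatrix}p&q\\y&x\end{pmatrix}$ with positive determinant acts on $\mathbb H$ as an isometry. For $\alpha=0,1,2$, set

$$
\xi_\alpha+i\eta_\alpha:=X(ik_\alpha)=\frac{q+ik_\alpha p}{x+ik_\alpha y},\qquad\theta_\alpha:=\arg(x+ik_\alpha y).
$$

As differential forms on the set of such matrices,

$$
\sigma_\alpha\Big(2\,d\theta_\alpha-\frac{d\xi_\alpha}{\eta_\alpha}\Big)=\frac{a_\alpha(p\,dy-y\,dp)+b_\alpha(q\,dx-x\,dq)}{\det X}.\tag{13}
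$$

To check this, drop the index and put $Z=x+iky$, $G=q+ikp$, $h=G/Z$. Then take real parts in $\bar Z\,dG-G\,d\bar Z=|Z|^2(dh+2ih\,d\theta)$ and use $|Z|^2\eta=k\det X$.

The right-hand side of (13) is linear in $(a_\alpha,b_\alpha)$. Hence the form with index $0$ is the sum of the other two. Exterior differentiation gives

$$
\sigma_0\frac{d\xi_0\wedge d\eta_0}{\eta_0^2}=\sum_{\alpha=1}^2\sigma_\alpha\frac{d\xi_\alpha\wedge d\eta_\alpha}{\eta_\alpha^2}.\tag{14}
$$

For a loop $h=\xi+i\eta$ in $\mathbb H$, let $S(h):=\oint d\xi/\eta$ be the signed area it encloses. Along a closed absolutely continuous path $X$ in $\mathrm{PSL}_2(\mathbb R)$, the three angles $\theta_\alpha$ change by the same multiple of $\pi$, by continuity in $k$. So (13) yields the Holditch-type relation

$$
\sigma_1S(X(ik_1))+\sigma_2S(X(ik_2))-\sigma_0S(X(ik_0))\in\omega\mathbb Z.\tag{15}
$$

Finally, $\sigma_\alpha\cosh d(ik_\alpha,\tau)=(a_\alpha+b_\alpha|\tau|^2)/(2\operatorname{Im}\tau)$. Therefore

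$$
\sigma_0\cosh d(X(ik_0),\tau)=\sum_{\alpha=1}^2\sigma_\alpha\cosh d(X(ik_\alpha),\tau)\qquad\forall\tau\in\mathbb H.\tag{16}
$$

Now let $X_\alpha(\zeta)$ be the matrix with $(p,q)=\nabla u_\alpha(\zeta)$. Its determinant is $\varrho_\alpha$, which is positive for $r_1/2\le|\zeta|\le r_0$. Define

$$
h_1:=X_1(ik_1),\qquad h_2:=X_2(ik_2),\qquad h_0:=X_1(ik_0),
$$

and write $h_\alpha=\xi_\alpha+i\eta_\alpha$. On $\mathcal C$, the matrices $X_1$ and $X_2$ coincide, and so do their derivatives a.e. By (7) and (12), for $r\in[r_1,r_0]$,

$$
d\big(h_\alpha,\kappa(r)+iN(r)\big)\le C\ \text{ on }\mathcal A_r,\qquad\int_{\mathcal A_r}\frac{|\nabla h_\alpha|^2}{\eta_\alpha^2}\le C.\tag{17}
$$

We introduce

$$
e:=\begin{cases}|\nabla h_1|^2/\eta_1^2+|\nabla h_2|^2/\eta_2^2&\text{in }\mathcal U,\\ |\nabla h_0|^2/\eta_0^2&\text{on }\mathcal C,\end{cases}
\qquad E(r):=\int_{\partial B_r}\sqrt e,
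$$

and

$$
\Theta(r):=\sigma_1S(h_1|_{\partial B_r})+\sigma_2S(h_2|_{\partial B_r}).
$$

### 4.2 Monotonicity and epiperimetric inequality

**Lemma 4.2.** *The function $\Theta$ has an absolutely continuous representative on $[r_1,r_0]$. It satisfies $|\Theta|\le C$ and, for a.e. $r$,*

$$
r\,\Theta'(r)\ge cE(r)^2-Cr .
$$

*Proof.* By Stokes' formula,

$$
\Theta(r)-\Theta(s)=\int_{s<|\zeta|<r}\ \sum_{\alpha=1}^2\sigma_\alpha\frac{\det\nabla h_\alpha}{\eta_\alpha^2}.
$$

By (17), $\Theta$ is bounded at some radius of each $\mathcal A_r$ and has bounded oscillation there. Thus $|\Theta|\le C$.

By (14), the integrand equals $\sigma_0\det\nabla h_0/\eta_0^2$ a.e. on $\mathcal C$. Put $\bar\partial_\alpha:=\partial_x+(i/k_\alpha)\partial_y$ and $u_0:=u_1$. Direct computation gives

$$
\bar\partial_\alpha h_\alpha=\frac{i\,L_\alpha u_\alpha}{\sigma_\alpha(x+ik_\alpha y)},\qquad\frac2{k_\alpha}\det\nabla h_\alpha=|\partial_xh_\alpha|^2+k_\alpha^{-2}|\partial_yh_\alpha|^2-|\bar\partial_\alpha h_\alpha|^2 .
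$$

We use this with $\alpha=1,2$ in $\mathcal U$ and with $\alpha=0$ on $\mathcal C$. On $\partial B_r$, (4) then gives $|L_\alpha u_\alpha|\le Cr^2$, while $\eta_\alpha\ge cN(r)\ge cr^{3/2}$. The integrand is therefore at least $ce-C/r$. We conclude by $E(r)^2\le2\pi r\int_{\partial B_r}e$. □

**Lemma 4.3.** *For a.e. $r\in[r_1,r_0]$, we have $\operatorname{dist}(\Theta(r),\omega\mathbb Z)\le CE(r)^2$.*

*Proof.* We work on a circle on which the maps are absolutely continuous, with derivatives given by their gradients. Let $d_*:=\log(k_2/k_1)$. The claim is trivial unless $E=E(r)\le d_*/2$, which we assume.

Areas are invariant under $\tau\mapsto(\tau-\kappa(r))/N(r)$. By (17), we may thus suppose that all loops lie in a fixed compact subset of $\mathbb H$. There, a loop of length $t$ encloses an area $O(t^2)$. This settles the case where the circle misses $\mathcal C$.

Otherwise, $d(h_1,h_2)=d_*$ at the points of $\mathcal C$. Integrating along the arcs of $\mathcal U$ gives $|d(h_1,h_2)-d_*|\le\sqrt2E$ on the whole circle. In particular, $h_1$ and $h_2$ stay apart.

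Let $\tilde X\in\mathrm{PSL}_2(\mathbb R)$ map the geodesic ray from $ik_1$ through $ik_2$ onto the ray from $h_1$ through $h_2$. It is a smooth function of $(h_1,h_2)$, and on $\mathcal C$ it acts as $X_1$. The loops $\tilde h_\alpha:=\tilde X(ik_\alpha)$ have the following properties:

- $\tilde h_1=h_1$ and $|\tilde h_2-h_2|\le CE$ on the circle;
- $\tilde h_\alpha=h_\alpha$ on $\mathcal C$ for $\alpha=0,1,2$;
- their speeds are at most $C\sqrt e$ in $\mathcal U$.

Hence $\tilde h_0$ has length at most $CE$, and $|S(\tilde h_0)|\le CE^2$. An integration by parts gives

$$
S(h_2)-S(\tilde h_2)=\oint\Big(\frac1{\eta_2}-\frac1{\tilde\eta_2}\Big)d\tilde\xi_2+\oint(\xi_2-\tilde\xi_2)\frac{d\eta_2}{\eta_2^2}.
$$

Both integrands vanish on $\mathcal C$, so this is $O(E^2)$. The claim follows from (15) for $\tilde X$. □

By the two lemmas, for a sufficiently large constant $B$, the bounded function $\tilde\Theta(r):=\Theta(r)+Br$ satisfies

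$$
r\,\tilde\Theta'\ge c(E^2+r),\qquad\operatorname{dist}(\tilde\Theta,\omega\mathbb Z)\le C(E^2+r).\tag{18}
$$

**Proposition 4.4.** *There is $C_2$, independent of $r_1$ and $r_0$, such that for all $r,s\in[r_1,r_0]$,*

$$
N(r)+|\kappa(r)-\kappa(s)|\le C_2N(s),\qquad\int_{r_1<|\zeta|<r_0}H_z\le C_2N(r_0).
$$

*Proof.* By (18), $E/r\le C\,\tilde\Theta'\operatorname{dist}(\tilde\Theta,\omega\mathbb Z)^{-1/2}$. Since $\tilde\Theta$ is increasing and bounded,

$$
\int_{r_1}^{r_0}E(r)\frac{dr}r\le C\int_{-C}^C\operatorname{dist}(t,\omega\mathbb Z)^{-1/2}\,dt\le C'.\tag{19}
$$

Let $\tau:=\kappa(s)+iN(s)$ and $\varphi:=\log\sum_{\alpha=1}^2\sigma_\alpha\cosh d(h_\alpha,\tau)$. Then $|\nabla\varphi|\le C\sqrt e$ a.e., where on $\mathcal C$ we use (16). By (17), $\varphi$ is bounded on $\partial B_s$. By (19), its mean on $\partial B_r$ is bounded as well. Using (17) again, $d(\kappa(r)+iN(r),\tau)\le C$, which is the first estimate.

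In the notation used after (13), $\zeta\cdot\nabla h=(\zeta\cdot\nabla G-G)/Z$. Therefore

$$
H_z(\zeta)\le C\,N(|\zeta|)\,|\zeta|^{-1}\sqrt{e(\zeta)}\quad\text{a.e.}\tag{20}
$$

The second estimate follows from the first, (19), and (20). □

## 5 Good scales and boundedness of the Hessian

We show that a long enough run of controlled scales continues down to zero, and that $m$ bounds $N$ at every scale that is not good.

**Lemma 5.1.** *There is $T\ge2$ such that, if all scales in $[r,Tr]$ are controlled, then $Tr$ is good.*

*Proof.* By iteration, it suffices to show that the scales in $[r/2,r]$ are controlled. Suppose this fails along a sequence of solutions, points, and radii with $T\to\infty$. Then $r\to0$, and the loads of $\boldsymbol u^{z,r}/N(r)$ are locally $O(r^{1/2})$.

By Proposition 4.4, these solutions converge to an entire solution with quadratic growth and $N(1)=1$. It is a saddle by Lemma 3.1. Lemma 3.2 and the $C^1$ convergence give the last two inequalities of (12) for all $s\in[r/2,r]$, far enough along the sequence. They also give

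$$
N(s)\ge cN(r)\ge c'N(Tr)\ge c'(Tr)^{3/2}\ge s^{3/2}.
$$

This is a contradiction. □

**Proposition 5.2.** *If $z\in\mathcal C_1$ and $r\in(0,1]$ is not good for $z$, then*

$$
N(z,r)\le Cr^{3/2}\Big(1+\int\frac{dm(z')}{(r+|z-z'|)^{3/2}}\Big).\tag{21}
$$

*Proof.* We claim that, for a sufficiently large constant $K$, a scale $s$ is good whenever

$$
N(t)\le(t/s)^{3/2}N(s)\ \ \forall t\in[s,1],\qquad N(s)\ge Ks^{3/2},\qquad N(s)\ge K\,m(B_{Ks}(z)).\tag{22}
$$

Suppose this fails along a sequence with $K\to\infty$. Then $s\to0$, because $N(s)\le Cs^{-2}$. By (6) and (22), the solutions $\boldsymbol v:=\boldsymbol u^{z,s}/N(s)$ are locally bounded and their loads $\boldsymbol g$ tend to zero. They converge to an entire solution $\boldsymbol v^\infty$ with $N(1)=1$.

Let $\tilde n_\alpha$ be the functions of Section 2.3 for $\boldsymbol v$. They are bounded in $L^2_{\rm loc}$, and for each fixed $R$,

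$$
|L_\alpha\tilde n_\alpha|(B_R)\le m(B_{Rs}(z))/N(s)\to0 .
$$

Hence they converge in $L^1_{\rm loc}$ to nonnegative entire $L_\alpha$-harmonic functions, that is, to constants $c_\alpha$. If $c_1=0$, then $L_2v_1^\infty\ge0$. If $c_1>0$, then $L_2v_1+g_2\to-c_1$ locally in measure, so $L_2v^\infty_1=-c_1$. In both cases the function $n_1$ of $\boldsymbol v^\infty$ is constant, and the same holds for $n_2$.

Thus $\boldsymbol v^\infty$ is a nontrivial saddle. By Lemma 3.2, the last two inequalities of (12) eventually hold for all $t\in[s,Ts]$. So does the first, since $N(t)\ge T^{-2}Ks^{3/2}$. By Lemma 5.1, $s$ is good. This contradiction proves the claim.

Now let $s$ maximize $N(s)/s^{3/2}$ over $[r,1]$. It satisfies the first condition of (22) and is not good. Consequently,

$$
\frac{N(r)}{r^{3/2}}\le\frac{N(s)}{s^{3/2}}\le K+Ks^{-3/2}m(B_{Ks}(z)).
$$

This gives (21), since $r+|z-z'|\le(K+1)s$ on $B_{Ks}(z)$. □

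**Corollary 5.3.** *We have $N(z,r)+|\kappa(z,r)|\le C$ for $z\in\mathcal C_1$ and $r\le1$, and $\|D^2\boldsymbol u\|_{L^\infty(B_{1/2})}\le C$. If $z$ has no good scale, then $N(z,r)\to0$ as $r\to0$.*

*Proof.* Summing (21) over the dyadic scales that are not good and using (10), we obtain

$$
\sum_{2^{-j}\text{ not good}}N(z,2^{-j})\le C .
$$

With (6), this gives the last assertion. It also bounds $N$ and $\kappa$ down to the largest good dyadic scale, if there is one. Proposition 4.4 bounds them below that scale.

Hence $|\boldsymbol u^z(\zeta)|\le C|\zeta|^2$ in $B_1$. By (7), $D^2\boldsymbol u$ is bounded at its Lebesgue points in $\mathcal C_1$. For $z'\in\mathcal U\cap B_{1/2}$ at distance $t\le1/4$ from a nearest contact point $z$, we apply the interior Schauder estimate to $\boldsymbol u^z$ in $B_t(z'-z)$. At the remaining points of $B_{1/2}$, we apply it to $\boldsymbol u$. □

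## 6 The free boundary

Our first main result describes $\Gamma$.

**Theorem 6.1.** *Let $\boldsymbol u$ be a solution in an open subset of $\mathbb R^2$, with non-proportional constant tensions and loads in $W^{2,\infty}$. For every $z\in\Gamma$, the functions $r^{-2}w(z+r\,\cdot)$ converge in $C^1_{\rm loc}$ as $r\to0$. The limit $W_z$ is of one of three types:*

1. *(regular point) $W_z=\gamma_z(\nu_z\cdot\zeta)_+^2$, with $\gamma_z>0$ and $|\nu_z|=1$;*
2. *(singular point) $W_z$ is a nonzero nonnegative quadratic form;*
3. *(degenerate point) $W_z=0$; the mean of $\lambda$ over $B_r(z)$ then tends to zero.*

*Near a regular or singular point, $\Gamma$ is contained in a compact connected set of finite length. Near a regular point, $\Gamma$ is a $C^{1,\beta}$ curve, with $\beta>0$ depending only on the tensions.*

We first prove a quantitative length bound. An interval $I$ is *flat* for $z\in\Gamma$ if there is a line through $z$ such that every $z'\in\Gamma$ with $|z'-z|\in I$ lies within $|z'-z|/200$ of it. The same line must serve for the whole interval.

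**Lemma 6.2.** *There is $\tau\in(0,1)$ with the following property. Let $R$ be good for $z\in\Gamma_1$, let $0<s_1\le s_2\le\tau R$, and suppose*

$$
\int_{\tau s_1<|\zeta|<s_2/\tau}H_z\le\tau N(z,R).
$$

*Then $[s_1,s_2]$ is flat for $z$.*

*Proof.* Take a sequence of counterexamples with $\tau\to0$. For any choice of $s\in[s_1,s_2]$ along the sequence, Proposition 4.4 shows that $\boldsymbol u^{z,s}/N(z,R)$ converges to a nontrivial entire solution. The hypothesis on $H_z$ makes this limit two-homogeneous.

Let $W$ be the gap of the limit for $s=s_2$. By (9), the limit for any other choice of $s$ has the same gap. By Lemma 3.3, $\partial\{W=0\}$ is contained in a line $\mathcal L$ through the origin.

Since flatness fails, there are points $z'\in\Gamma$ with $s:=|z'-z|\in[s_1,s_2]$ such that $(z'-z)/s$ converges to a unit vector outside $\mathcal L$. This vector belongs to $\{W=0\}$. By Lemmas 3.3 and 3.4, it is not an interior point of that set. It therefore lies on $\mathcal L$, a contradiction. □

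The next covering argument is in the spirit of Bishop and Jones [5]. It is elementary here because the approximating line changes only a bounded number of times.

**Proposition 6.3.** *Let $Y\subset\Gamma_1$ be compact, with $\operatorname{diam}Y\le R$, and let $R$ be good for every $z\in Y$. Then $Y$ is contained in a compact connected set of length at most $CR$.*

*Proof.* Length is lower semicontinuous under Hausdorff convergence of continua (Gołąb's theorem), so we may assume that $Y$ is finite. Let $\varepsilon>0$ be smaller than all distances between its points.

Call an interval $(s,t]$ *short* if $t\le\tau^{-2}s$. For $z\in Y$, Proposition 4.4 splits $(\varepsilon,R]$ into at most $C_2/\tau+1$ intervals whose annuli each carry an integral of $H_z$ at most $\tau N(z,R)$. By Lemma 6.2, each of these is short or is the union of two short intervals and a flat one. Thus $(\varepsilon,R]$ splits into at most $M\le C$ intervals, each short or flat for $z$.

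We prove by induction on $M$ that a finite set of diameter at most $R$ with this property lies in a continuum of length at most $C(M)R$. If $M=0$, then $R\le\varepsilon$ and the set is a point.

Let $M\ge1$, and let $(\rho(z),R]$ be the top interval of $z$. We group the points according to whether this interval is short or flat. In the flat case, we also group them by the direction of the line, rounded to within $1/200$. The number of groups is bounded, and they can be joined by segments of length at most $R$. It therefore suffices to treat one group, again denoted by $Y$.

If the top intervals are short, we split $Y$ into boundedly many sets of diameter at most $\tau^2R$. The induction hypothesis applies to each of them.

Suppose the top intervals are flat, and let $\perp$ denote the component orthogonal to the common rounded direction. Then

$$
|(z'-z)^\perp|\le\rho(z)+|z'-z|/100\qquad\forall z,z'\in Y.\tag{23}
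$$

Define the $\frac1{100}$-Lipschitz function

$$
\delta(z):=\min_{z'\in Y}\big(\rho(z')+|z-z'|/100\big),\qquad 0<\delta\le\rho\ \text{ on }Y.
$$

Choose a maximal subset $Y'\subset Y$ whose distinct points satisfy $|z-z'|\ge10(\delta(z)+\delta(z'))$. For distinct $z,z'\in Y'$, apply (23) twice, with base point the minimizer that defines $\delta(z)$. This gives

$$
|(z-z')^\perp|\le4\delta(z)+|z-z'|/100\le|z-z'|/2 .
$$

The polygonal line through $Y'$, ordered along the common direction, thus has length at most $2R$. By the separation condition, $\sum_{z'\in Y'}\delta(z')\le CR$.

By maximality, each $z\in Y$ has some $z'\in Y'$ with $|z-z'|<10(\delta(z)+\delta(z'))$. Then $|z-z'|\le23\delta(z')$ and $\rho(z)\ge\delta(z)\ge\delta(z')/2$. The points assigned to $z'$ split into boundedly many sets of diameter at most $\delta(z')/2$. Each satisfies the induction hypothesis with $R$ replaced by $\delta(z')/2$. Joining the resulting continua to $z'$ and summing over $Y'$ completes the induction. □

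*Proof of Theorem 6.1.* We may assume (5) and consider a point $z_0\in\Gamma\cap B_{1/2}$. If $z_0$ has no good scale, it is degenerate by Corollary 5.3 and (7).

Suppose that it has a good scale. By Proposition 4.4, (9), and compactness, $r^{-2}\boldsymbol u^{z_0}(r\,\cdot)$ converges to a nontrivial two-homogeneous entire solution. Lemma 3.4 excludes case 1 of Lemma 3.3, so $z_0$ is regular or singular.

This limit is a saddle. Hence the inequalities (12) hold strictly on $[r,Tr]$ for small $r$, and they persist at nearby contact points. By Lemma 5.1, all $z\in\Gamma$ near $z_0$ have a common good scale. Proposition 6.3 gives the assertion on length. By Proposition 4.4, $N(z,r)$ is also bounded away from zero for these $z$ and all small $r$.

Now let $z_0$ be regular. For $z\in\Gamma$ near $z_0$, the limit $\tilde\Theta_z(0+)$ is the value of $\Theta$ for the blow-up. Indeed, the averages of $\Theta$ over dyadic intervals pass to the limit under uniform convergence of $h_\alpha$ and weak convergence of $\nabla h_\alpha$. In case 3 of Lemma 3.3, the maps $h_1,h_2$ are constant and $\Theta=0$. For (11), they are constant on one half-circle and $h_0$ is constant on the other, so (13) gives $\Theta=-\omega$.

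The average of $\tilde\Theta_z$ over a fixed interval $(s,2s)$ is continuous in $z$. By monotonicity, there is thus $s>0$ with $\tilde\Theta_z<-\omega/2$ on $(0,s)$ for all $z\in\Gamma$ near $z_0$. These points are therefore regular, and (18) gives

$$
0\le\tilde\Theta_z+\omega\le Cr\,\tilde\Theta_z'\quad\text{on }(0,s).
$$

Hence $\tilde\Theta_z+\omega\le\omega(r/s)^{2\beta}$, with $\beta\in(0,1)$ depending only on the tensions. From here on, constants may depend on $\boldsymbol u$ and $z_0$. By (18), (20), and the Cauchy–Schwarz inequality on dyadic intervals, $\int_{B_r}H_z\le Cr^\beta$. By (9),

$$
\|\nabla w-\nabla W_z(\cdot-z)\|_{L^1(B_r(z))}\le Cr^{3+\beta},\qquad c\le\gamma_z\le C .
$$

Let $z,z'$ be two such points and $r=|z-z'|$. On $B_r(z+2r\nu_z)$, the field $\nabla W_z(\cdot-z)$ is affine, has modulus at least $cr$, and differs from $\nabla W_{z'}(\cdot-z')$ by $Cr^{3+\beta}$ in $L^1$. For small $r$, the latter field is therefore given by its nonzero affine formula on at least half of this ball. Comparing coefficients,

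$$
|\nu_z\otimes\nu_z-\nu_{z'}\otimes\nu_{z'}|\le Cr^\beta,\qquad|\nu_{z'}\cdot(z-z')|\le Cr^{1+\beta}.\tag{24}
$$

So $\Gamma$ is, near $z_0$, a Lipschitz graph over a subset of the line $\nu_{z_0}^\perp$. By the convergence to (11) and Lemma 3.4, nearby segments parallel to $\nu_{z_0}$, of a suitable small length, join the interior of $\mathcal C$ to $\mathcal U$. This subset thus contains an interval around the projection of $z_0$, and (24) shows that the graph is $C^{1,\beta}$. □

## 7 Bounded variation

We can now prove the central result.

**Theorem 7.1.** *Let $A_1,A_2$ be constant, symmetric positive definite, non-proportional $2\times2$ matrices. Let $\boldsymbol u$ be a solution in $B_1$ with $\boldsymbol f\in[W^{2,\infty}(B_1)]^2$. Then $D^2\boldsymbol u$ and $\lambda$ belong to $L^\infty(B_{1/2})\cap BV(B_{1/2})$, and (2) holds with $C=C(A_1,A_2)$.*

**Remark 7.2.** A bounded $BV$ function is locally in $H^t$ for every $t<1/2$, so $\boldsymbol u\in H^s_{\rm loc}$ for $s<5/2$. The solution (11) has zero loads and lies in none of $C^2$, $W^{3,1}_{\rm loc}$, and $H^{5/2}_{\rm loc}$.

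*Proof of Theorem 7.1.* Assume (5). By Corollary 5.3 and $\lambda=-L_1u_1-f_1$, it remains to show $|D^3\boldsymbol u|(B_{1/4})\le C$.

Let $\mathcal Q$ be the family of closed dyadic squares $Q$ of side $\ell_Q\le1/32$ that meet $\Gamma_1$. Set

$$
N_Q:=\max_{z\in\Gamma_1\cap Q}N(z,8\ell_Q).
$$

Call $Q$ *good* if $8\ell_Q$ is good for all $z\in\Gamma_1\cap Q$, and *bad* otherwise. A square of $\mathcal Q$ contained in a good square is good. Let $\mathcal M$ be the family of maximal good squares.

*Step 1: bad squares.* The function $V(z):=1+\int|z-z'|^{-3/2}dm(z')$ satisfies $\int_{B_2}V\le C$. If $Q$ is bad, then $32\ell_Q$ fails to be good at some point of $\Gamma_1\cap Q$. By (8) and (21), $N_Q\le C\ell_Q^{3/2}\inf_QV$. Hence

$$
\sum_{Q\text{ bad}}\ell_QN_Q\le C\sum_{Q\in\mathcal Q}\ell_Q^{1/2}\int_QV\le C'.\tag{25}
$$

A square $Q_0\in\mathcal M$ either has side $1/32$ or has a bad parent $Q$, in which case $N_{Q_0}\le4N_Q$. Therefore

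$$
\sum_{Q_0\in\mathcal M}\ell_{Q_0}N_{Q_0}\le C.\tag{26}
$$

*Step 2: good squares.* Let $Q_0\in\mathcal M$. By Proposition 6.3, $\Gamma_1\cap Q_0$ lies in a continuum of length at most $C\ell_{Q_0}$. Adding a segment, we may assume that its diameter is at least $\ell_{Q_0}$. Push its length measure forward by a Borel nearest-point projection onto $\Gamma_1\cap Q_0$. The resulting measure $\mu$ has mass at most $C\ell_{Q_0}$, and

$$
\mu(B_r(z))\ge r/2\qquad\forall z\in\Gamma_1\cap Q_0,\ r\le\ell_{Q_0}.\tag{27}
$$

In particular, $Q_0$ contains at most $C\ell_{Q_0}/\ell$ squares of $\mathcal Q$ of side $\ell$. By Proposition 4.4, they satisfy $N_Q\le C_2N_{Q_0}$. Together with (25) and (26), this gives

$$
\sum_{Q\in\mathcal Q,\ \ell_Q=\ell}\ell\,N_Q\le C\qquad\text{for every }\ell.\tag{28}
$$

*Step 3: third derivatives off $\Gamma$.* For $Q\in\mathcal Q$ with side $\ell$, let

$$
D_Q:=\{z':\ \operatorname{dist}(z',\Gamma)>\ell/2,\ \operatorname{dist}(z',\Gamma_1\cap Q)\le\ell\}.
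$$

These sets have bounded overlap. They cover the points of $B_{1/2}\setminus\Gamma$ within $1/32$ of $\Gamma$. We claim that, for every $z\in\Gamma_1$ with $\operatorname{dist}(z,Q)\le\ell$,

$$
\int_{D_Q}|D^3\boldsymbol u|\le C\ell\int_{\ell/4<|\zeta|<4\ell}H_z+C|D_Q|+C\ell^3.\tag{29}
$$

Cover $D_Q$ by boundedly many balls $B$ of radius $\ell/8$ centered in $D_Q$, and use the coordinate $\zeta$ centered at $z$. Each doubled ball $2B$ lies in the annulus in (29), and it lies in $\mathcal U$ or in the interior of $\mathcal C$. By (4), $-Lu^z_\alpha=g$ in $2B$, where $L\in\{L_\alpha,L_0\}$ and $|\nabla g|\le C\ell$.

The function $v:=\zeta\cdot\nabla u_\alpha^z-2u_\alpha^z$ satisfies $-Lv=\zeta\cdot\nabla g=O(\ell^2)$. Interior estimates give

$$
\|D^2v\|_{L^1(B)}\le C\ell^{-1}\|\nabla v\|_{L^1(2B)}+C\ell^4 .
$$

Since $D^2v=(\zeta\cdot\nabla)D^2u_\alpha^z$, this controls all components of $D^3u_\alpha^z$ with at least one radial index. In two dimensions only one other component remains, and the differentiated equation determines it. Hence $|D^3u^z_\alpha|\le C\ell^{-1}|D^2v|+C\ell$ in $B$. As $D^3P_z$ is bounded, (29) follows.

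The last two terms of (29) have a bounded sum over $\mathcal Q$. For bad $Q$, we take $z\in\Gamma_1\cap Q$. By (7), the first term is then at most $C\ell_Q(N_Q+\ell_Q^2)$, which is summable by (25).

For $Q\subset Q_0\in\mathcal M$, we average the first term over the admissible $z$ with respect to $\mu$. By (27), these points have measure at least $\ell_Q/2$. Each $z$ is admissible for boundedly many squares of each size, and the annuli have bounded overlap. By Proposition 4.4, the sum over $Q\subset Q_0$ is thus at most

$$
C\int\Big(\int_{B_{4\ell_{Q_0}}}H_z\Big)d\mu(z)\le C\ell_{Q_0}N_{Q_0}.
$$

This is summable by (26). Using interior estimates at distance more than $1/32$ from $\Gamma$, we obtain

$$
\int_{B_{1/2}\setminus\Gamma}|D^3\boldsymbol u|\le C.\tag{30}
$$

*Step 4: conclusion.* Let $G_\ell$ be the piecewise constant average of $D^2\boldsymbol u$ on the dyadic grid of side $\ell$. Then

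$$
|DG_\ell|(B_{1/4})\le\frac C\ell\sum_R\ \inf_{G\text{ constant}}\int_R|D^2\boldsymbol u-G|,
$$

where $R$ runs over the unions of two adjacent closed squares that meet $B_{1/4}$.

The rectangles that miss $\Gamma$ contribute at most $C$, by the Poincaré inequality and (30). Any other rectangle contains some $Q\in\mathcal Q$ of side $\ell$. By (7) and the bound on $D^3P_z$, it contributes at most $C\ell(N_Q+\ell)$. By (28), these contributions also have a bounded sum. Letting $\ell\to0$, lower semicontinuity of the variation finishes the proof. □

## 8 Quadratic finite elements

Let $\Omega$ be a convex polygon and $g>0$ a constant. Let $\boldsymbol u\in[H^1(\Omega)]^2$ solve (1) with $u_1=g$ and $u_2=0$ on $\partial\Omega$.

On a conforming triangulation $\mathcal T_h$ with maximal diameter $h$, let $\boldsymbol{\mathcal K}_h$ be the set of continuous piecewise quadratic pairs with these boundary values and with $v_{1h}\ge v_{2h}$ at all vertices and edge midpoints. The discrete solution $\boldsymbol u_h\in\boldsymbol{\mathcal K}_h$ is defined by

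$$
a(\boldsymbol u_h,\boldsymbol v_h-\boldsymbol u_h)\ge(\boldsymbol f,\boldsymbol v_h-\boldsymbol u_h)\qquad\forall\boldsymbol v_h\in\boldsymbol{\mathcal K}_h.
$$

This is the method of [13] for degree two, with matrix tensions. Set $|||\boldsymbol v|||:=a(\boldsymbol v,\boldsymbol v)^{1/2}$. In this section, constants may also depend on the data, the shape regularity, and the initial mesh.

**Theorem 8.1.** *Let the constant tensions be non-proportional and let $\boldsymbol f\in[W^{2,\infty}(\Omega)]^2$. Then $D^2\boldsymbol u$ and $\lambda$ belong to $BV(\Omega)$, and the following hold.*

1. *If all angles of the polygons $A_1^{-1/2}\Omega$ and $A_2^{-1/2}\Omega$ are smaller than $2\pi/3$, then $|||\boldsymbol u-\boldsymbol u_h|||\le Ch^{3/2}$.*
2. *Let $\mathcal T_0$ be an initial mesh, labeled for newest vertex bisection as in [4]. For every $J\ge\#\mathcal T_0$, there is a conforming bisection refinement with at most $J$ elements on which $|||\boldsymbol u-\boldsymbol u_h|||\le C/J$.*

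Write $\bar v$ for the elementwise mean of $v$, and $o_K(v):=\|v-\bar v\|_{L^2(K)}$. The next lemma distinguishes elements by their contact fraction, following an idea of Drouet and Hild [14].

**Lemma 8.2.** *If $\boldsymbol u\in[H^2(\Omega)]^2$, then*

$$
|||\boldsymbol u-\boldsymbol u_h|||^2\le C\sum_{K\in\mathcal T_h}h_K^2\big(o_K(D^2\boldsymbol u)^2+o_K(\lambda)^2\big).
$$

*Proof.* Let $I$ be the quadratic Lagrange interpolation operator and $w_h:=u_{1h}-u_{2h}$. Then $I\boldsymbol u\in\boldsymbol{\mathcal K}_h$ and $\|\nabla(\boldsymbol u-I\boldsymbol u)\|_{L^2(K)}\le Ch_Ko_K(D^2\boldsymbol u)$. The discrete inequality and (1) give

$$
|||\boldsymbol u-\boldsymbol u_h|||^2\le a(\boldsymbol u-\boldsymbol u_h,\boldsymbol u-I\boldsymbol u)+(\lambda-\bar\lambda,Iw-w_h)+(\bar\lambda,Iw)-(\bar\lambda,w_h).
$$

The edge midpoint rule is exact for quadratics, so $(\bar\lambda,w_h)\ge0$. The first two terms are handled by the Poincaré and Young inequalities. It remains to show

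$$
|K|\,\bar\lambda\,\|w\|_{L^\infty(K)}\le Ch_K^2\,o_K(\lambda)\,o_K(D^2w).\tag{31}
$$

Let $t:=|\mathcal C\cap K|/|K|$ and $o:=o_K(D^2w)$. We may assume $0<t<1$. Since $D^2w=0$ a.e. on $\mathcal C$, we have $h_K|\overline{D^2w}|\le Ct^{-1/2}o$.

Suppose $t\le1/2$. Choose a quadratic polynomial $P$ with Hessian $\overline{D^2w}$ such that

$$
\|w-P\|_{L^\infty(K)}+\|\nabla(w-P)\|_{L^2(K)}\le Ch_Ko.
$$

At some point of $\mathcal C\cap K$, we then have $|P|\le Ch_Ko$ and $|\nabla P|\le Ct^{-1/2}o$. Thus $\|w\|_{L^\infty(K)}\le Ct^{-1/2}h_Ko$. Also

$$
(1-t)|K|\bar\lambda=\int_{\mathcal C\cap K}(\lambda-\bar\lambda)\le(t|K|)^{1/2}o_K(\lambda),
$$

and (31) follows.

Suppose $t>1/2$. We use the planar embedding $W^{2,1}\subset L^\infty$ and the vanishing of $w$ on half of $K$ to obtain

$$
\|w\|_{L^\infty(K)}\le C\|D^2w\|_{L^1(K)}\le C|\mathcal U\cap K|^{1/2}o .
$$

Since $\lambda=0$ in $\mathcal U$, we have $\bar\lambda\,|\mathcal U\cap K|^{1/2}\le o_K(\lambda)$. Again (31) follows. □

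*Proof of Theorem 8.1.* We begin with the boundary. For a cutoff $\chi$ between $B_r(z)$ and $B_{2r}(z)$, test the variational inequality with $\boldsymbol u-\chi^2(\boldsymbol u-\boldsymbol c)$. Here $\boldsymbol c$ is the mean of $\boldsymbol u$ over the annulus if $B_{2r}(z)\subset\Omega$, and $\boldsymbol c=(g,0)$ if $z\in\partial\Omega$. Both choices are admissible, and they give

$$
\int_{\Omega\cap B_r(z)}|\nabla\boldsymbol u|^2\le C\int_{\Omega\cap(B_{2r}(z)\setminus B_r(z))}|\nabla\boldsymbol u|^2+Cr .
$$

Hole filling and Morrey's lemma show that $\boldsymbol u$ is continuous on $\overline\Omega$. Since $g>0$, the set $\mathcal C$ is a compact subset of $\Omega$. Near $\partial\Omega$, each $u_\alpha$ therefore solves a linear Dirichlet problem.

We use the following result of Grisvard [16, Section 5.1]. Let $1<t<2$, and consider a polygon whose angles are smaller than $\pi/(3-2/t)$. Then the $H^1_0$ solution of Poisson's equation with a $W^{1,t}$ right-hand side belongs to $W^{3,t}$. After a cutoff and a linear change of variables, this gives $\boldsymbol u\in W^{3,t}$ near $\partial\Omega$ for some $t>1$. Under the angle condition of part 1, we may take $t=4/3$. Together with Theorem 7.1, this proves $D^2\boldsymbol u,\lambda\in BV(\Omega)\subset L^2(\Omega)$.

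*Part 1.* By a partition of unity, each of $D^2\boldsymbol u$ and $\lambda$ is a sum $v+v'$, with $v\in BV\cap L^\infty$ and $v'\in W^{1,4/3}$. For open elements $K$,

$$
o_K(v)^2\le Ch_K\|v\|_{L^\infty}|Dv|(K),\qquad o_K(v')^2\le Ch_K\|\nabla v'\|^2_{L^{4/3}(K)} .
$$

Both sums over $K$ are $O(h)$, and Lemma 8.2 gives the claim.

*Part 2.* Let $\mu:=|D^3\boldsymbol u|+|D\lambda|$. Lemma 8.2 and the Sobolev–Poincaré inequality in $BV$ give

$$
|||\boldsymbol u-\boldsymbol u_h|||^2\le C\sum_K|K|\,\mu(K)^2 .
$$

Given $\varepsilon>0$, repeatedly bisect the elements with $|K|^{1/2}\mu(K)>\varepsilon$ and restore conformity. The marked elements of generation $j$ are disjoint, so there are at most $C\min\{2^j,2^{-j/2}/\varepsilon\}$ of them. The process therefore terminates after at most $C\varepsilon^{-2/3}$ elements have been marked.

By [4], the total number of elements added is at most a constant times the total number marked. The final mesh thus has at most $\#\mathcal T_0+C\varepsilon^{-2/3}$ elements, and the squared error is at most $C\varepsilon^2\,\#\mathcal T_h$. For $J\ge2\,\#\mathcal T_0$, we take $\varepsilon$ to be a large multiple of $J^{-3/2}$. For smaller $J$, we use $\mathcal T_0$. □

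## 9 Conclusions

For two planar membranes with constant non-proportional tensions and $W^{2,\infty}$ loads, the Hessians and the contact force are locally bounded and of bounded variation, as in the scalar obstacle problem. No nondegeneracy of the loads and no hypothesis on the contact set is required. On convex polygons with a positive boundary gap, quadratic elements with nodal constraints therefore converge with order $3/2$ under the stated corner condition. On suitable bisection meshes, they attain the same order in the number of elements as for smooth problems.

These meshes are constructed from the exact solution, and we have not shown that an estimator-driven algorithm produces them. We have not tracked the constants as the tensions become proportional. The monotonicity formula is specific to two dimensions, and neither higher dimensions nor variable tensions are treated here.
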